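\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tp}{^{\mathrm{T}}}
\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\operatorname{\mathbb{E}}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\dir}{\operatorname{dir}}
\newcommand{\val}{\mathsf{val}}

\title{On the Approximation Threshold of Modularity Clustering\\ for Dense Simple Graphs}
\author{Claude}
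\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Modularity clustering asks for a partition of a graph whose parts contain as many edges as possible in excess of what the degrees predict. DasGupta and Desai proved that it is $\NP$-hard to approximate within a factor of about $1.0006$ on $(n-4)$-regular graphs. They gave an $O(\log d)$-approximation for $d$-regular graphs with $d<n/(2\ln n)$, and asked whether such degree bounds can be removed.

We determine the approximation threshold on simple $(n-D)$-regular graphs for large fixed $D$, including its leading constant. It is $4\ln D\pm O(\ln\ln D)$, and it is $1-\frac1k$ times this when at most $k$ clusters are allowed. The lower bound is an $\NP$-hardness result. The upper bound is a randomized algorithm that works for regular graphs of \emph{every} degree $d$, with $\min\{d,n-d\}$ in place of $D$. Regularity cannot be relaxed even by one: for simple graphs in which every degree is $n-4$ or $n-3$, it is $\NP$-complete to decide whether the modularity is positive, so no finite ratio is achievable unless $\mathsf P=\NP$.
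\end{abstract}

\section{Introduction}

A common way to find communities in a biological or social network is to compare the network with a random graph having the same expected degrees. Nodes are grouped together when they interact more often than they would in the random graph. The \emph{modularity} of Newman and Girvan~\cite{NG04} turns this comparison into an objective function. Modularity is a difference of two terms, and in a dense graph these terms nearly cancel. This paper studies what fraction of the remaining difference an efficient algorithm can recover.

\emph{Unless stated otherwise, input graphs are simple, undirected and unweighted, and have at least one edge.}

\subsection{The Basic Setup}

Let $G=(V,E)$ have $n$ nodes, $m$ edges, degrees $d_v$ and adjacency matrix $A$. Its \emph{modularity matrix} $B$ has entries $B_{u,v}=A_{u,v}-\frac{d_ud_v}{2m}$, including for $u=v$. For a set $S\subseteq V$ with indicator vector $\one_S$, and for a partition (or \emph{clustering}) $\cS$ of $V$, put
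\[
b(S)=\one_S\tp B\,\one_S,\qquad \M(\cS)=\frac1{2m}\sum_{S\in\cS}b(S).
\]
The \emph{$k$-clustering problem} is to maximize $\M(\cS)$ over clusterings with at most $k$ clusters, and $\opt_k$ is its optimal value. We allow $k=\infty$, with $1/k=0$, and write $\opt=\opt_\infty$. The clustering with one cluster has value $0$, so $\opt_k\ge0$. An algorithm has ratio $\alpha$ if its output satisfies $\alpha\,\M(\cS)\ge\opt_k$.

\subsection{Brief History of the Approximability of Modularity}

Brandes \emph{et al.}~\cite{Bra08} proved that exact maximization is $\NP$-hard. The closest predecessor of this paper is the work of DasGupta and Desai~\cite{DD13}. They showed that $k$-clustering on $(n-4)$-regular graphs is $\NP$-hard to approximate within $1+\eps$, where $\eps\approx0.0006$. For $d$-regular graphs with $d<n/(2\ln n)$ they obtained ratio $O(\log d)$, and their analysis gives $8.4\ln d$ for large $d$. They raised the question of a logarithmic approximation without degree bounds and identified two obstacles: the optimum may be zero or nearly zero, and the diagonal of $B$ is negative.

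Dinh, Li and Thai~\cite{DLT15} later proved that deciding $\opt>0$ is $\NP$-hard for weighted graphs and for multigraphs, which excludes every finite ratio for those inputs. Their multigraphs have polynomially large edge multiplicities, so their theorem does not cover simple graphs. Subsequent algorithms have aimed at additive error, which was reduced to $0.42084$ in~\cite{KMM16} and to $0.3790$ in~\cite{GM26}. Such bounds give no information on $(n-D)$-regular graphs with $D$ fixed, where $\opt=O(1/n)$. Simple graphs of modularity zero have been studied from a structural point of view in~\cite{Bol13,MS23}.

\subsection{Informal Summary of Our Results}

\noindent{\bf Hardness results.}
Theorem~\ref{thm:hard} shows that, for every large fixed $D$ and every $2\le k\le\infty$, it is $\NP$-hard to approximate $k$-clustering on $(n-D)$-regular graphs within
\[
\left(1-\tfrac1k\right)\big(4\ln D-O(\ln\ln D)\big).
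\]
The complement of a hard instance consists essentially of large overlapping cliques and a sparse expander. The cliques enforce linear equations on the local densities of a cluster, and the expander rewards the variance of these densities.

Theorem~\ref{thm:zero} shows that deciding $\opt>0$ is $\NP$-complete for simple graphs with all degrees in $\{n-4,n-3\}$. This removes the weights and the parallel edges from the theorem of~\cite{DLT15}.

\medskip
\noindent{\bf Approximation algorithm.}
Theorem~\ref{thm:alg} gives ratio
\[
\left(1-\tfrac1k\right)\big(4\ln\Delta+4\ln\ln\Delta+O(1)\big),\qquad \Delta=\max\big\{3,\min\{d,n-d\}\big\},
\]
for all $d$-regular graphs, which matches Theorem~\ref{thm:hard}. The algorithm first eliminates large groups of nodes with identical neighborhoods. The value of a semidefinite relaxation is then at least a constant times the number of remaining nodes, and all rounding losses can be charged to those nodes.

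The question of~\cite{DD13} therefore has a positive answer for regular graphs. Unless $\mathsf P=\NP$, it has a negative answer as soon as two consecutive degrees are allowed.

\subsection{Comments on Our Results}

\noindent{\bf Relationships to hardness results for quadratic forms.}
The idea of rewarding the linear part of a long code and heavily penalizing the rest comes from Arora \emph{et al.}~\cite{ABHKS05} and Khot and O'Donnell~\cite{KO09}. The latter paper derives a logarithmic gap for the Max-Cut-Gain problem from Gaussian tails. The $2$-to-$1$ Games Theorem, which is also our starting point, makes that gap $\NP$-hard up to a constant factor~\cite{DKKMS18}. Our task is to realize such a gap in an exactly regular simple graph, for any number of clusters, without losing the constant.

The gap is proportional to the logarithm of the ratio of penalty to reward. The usual degree reduction by sampling edges~\cite{Tre01} has error of order $D^{-1/2}$, which would restrict this ratio to about $\sqrt D$. Our cliques give the ratio $D/\mathrm{polylog}\,D$. Buhai \emph{et al.}~\cite{Buh26} recently passed the same square-root barrier for bounded-degree Max-Cut by a different, randomized method. We also use expander replacement~\cite{PY91} and random Cayley graphs~\cite{AR94}.

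\medskip
\noindent{\bf Relationships to algorithms for quadratic forms.}
As in~\cite{DD13}, we use the truncated Gaussian rounding of Charikar and Wirth~\cite{CW04}. For forms with zero diagonal supported on a graph, the integrality gap is logarithmic in the theta number $\vartheta$ of the complement~\cite{AMMN06}, and Wu and Yang~\cite{WY26} showed that its worst-case leading term is $2\ln\vartheta$. These results do not apply to $B$, whose diagonal is negative. We deal with the diagonal by moving mass between pairs of nodes, as in the Motzkin--Straus argument~\cite{MS65} and pipage rounding~\cite{AS04}. Our lower bound on the relaxation starts from the three-node configuration that Bolla \emph{et al.}~\cite{Bol13} used to exhibit a positive eigenvalue of $B$.

\medskip
\noindent{\bf Scope of the threshold.}
Our bounds match when $n-d$ is a large constant. We do not claim that the algorithm is optimal for other degrees, in particular for sparse graphs. For $(n-4)$-regular graphs it achieves a constant ratio, so an unbounded gap requires leaving that class. We do not determine the best constant there.

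\section{Basic Results on Few Clusters and on Complements}

We use the following result of DasGupta and Desai.

\begin{lemma}[{\cite[Lemma 2.1]{DD13}}]\label{lem:few}
For every $k\ge1$, $\opt_k\ge\left(1-\frac1k\right)\opt$.
\end{lemma}

Since $B\one=0$, we have $b(S)=b(V\setminus S)$. For $x=2\cdot\one_S-\one$, it follows that
\begin{equation}\label{eq:two}
x\tp Bx=4\,b(S),\qquad \M(\{S,V\setminus S\})=\frac{x\tp Bx}{4m}.
\end{equation}

Throughout, $H$ is the complement of $G$ and $N=\one\one\tp-A$. Thus $N$ is the adjacency matrix of $H$ plus the identity. If $G$ is $(n-D)$-regular, every row of $N$ has exactly $D$ ones. For $x\in\R^V$ and $c\in\R$ define
\[
\Phi_x(c)=-(x-c\one)\tp N(x-c\one).
\]
For a vector $x$ and a set $S$ of its coordinates we write $x(S)=\sum_{u\in S}x_u$.

\begin{lemma}\label{lem:comp}
Let $s=\one\tp N\one=n^2-2m$. The function $\Phi_x$ is maximized at $c^*=\one\tp Nx/s$, and
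\[
x\tp Bx=\Phi_x(c^*)-\frac{s}{2m}\big(\one\tp(x-c^*\one)\big)^2 .
\]
If $G$ is regular, then $c^*$ is the mean of the entries of $x$, and $x\tp Bx=\max_c\Phi_x(c)$.
\end{lemma}

\begin{proof}
The function $\Phi_x$ is a concave quadratic with derivative $2\cdot\one\tp N(x-c\one)$. So $c^*$ is its maximizer, and $y=x-c^*\one$ satisfies $\one\tp Ny=0$. The degree vector is $n\one-N\one$, so its inner product with $y$ is $n\,\one\tp y$. Hence
\[
x\tp Bx=y\tp By=(\one\tp y)^2-y\tp Ny-\frac{n^2}{2m}(\one\tp y)^2 ,
\]
which is the stated identity. In the regular case $N\one$ is a multiple of $\one$, so $\one\tp y=0$.
\end{proof}

\section{Hardness Results for Dense Graphs}

\subsection{Logarithmic Inapproximability for Regular Graphs}

\begin{theorem}\label{thm:hard}
There are absolute constants $C_0$ and $D_0$ such that, for every fixed integer $D\ge D_0$ and every $k\in\{2,3,\dots,\infty\}$, it is $\NP$-hard to approximate the $k$-clustering problem on simple $(n-D)$-regular graphs within a factor of
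\[
\left(1-\frac1k\right)\big(4\ln D-C_0\ln\ln D\big).
\]
\end{theorem}

The proof occupies the rest of this subsection. We assume that $D$ is sufficiently large, and all constants hidden in $O(\cdot)$ and $\Omega(\cdot)$ are absolute.

A \emph{$2$-to-$1$ game} consists of a bipartite multigraph with sides $\cA$ and $\cB$, a label set $[R]$, and a map $\pi_e:[R]\to[R]$ for each edge $e=(u,v)\in\cA\times\cB$. Each label has at most two preimages under $\pi_e$. A labeling $\lambda$ satisfies $e$ if $\pi_e(\lambda(u))=\lambda(v)$. The value of the game is the largest fraction of edges satisfied by one labeling. We reduce from the $2$-to-$1$ Games Theorem with imperfect completeness.

\begin{theorem}[\cite{KMS17,DKKMS18,KMS23}]\label{thm:game}
For every $\eta>0$ there is an $R$ such that it is $\NP$-hard to distinguish $2$-to-$1$ games with label set $[R]$ and value at least $1-\eta$ from those with value at most $\eta$.
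\end{theorem}

We take $\eta=1/D$ and set
\begin{gather*}
L=\lceil\ln D\rceil,\qquad q=\min\{k,L\},\qquad r=2q,\qquad t=2L^{12},\\
\theta=L^{-3},\qquad \Lambda=D/L^{18},\qquad T=\sqrt{2\ln(D/L^{31})}.
\end{gather*}
From a game we construct, in deterministic polynomial time, a simple graph $G$ that is regular of degree $d=n-D$ and has the following properties.
\begin{description}
\item[(completeness)] If the value is at least $1-\eta$, then $\displaystyle\opt_q\ge\frac td\Big(1-\frac1q\Big)\big(1-O(1/L)\big)$.
\item[(soundness)] If the value is at most $\eta$, then $\displaystyle\opt\le\frac td\cdot\frac{1+O(1/L)}{2T^2}$.
\end{description}
These imply the theorem, because $\opt_q\le\opt_k\le\opt$, $\;1-\frac1q\ge(1-\frac1k)(1-\frac1L)$, and $2T^2=4\ln D-124\ln L$.

\subsubsection{The Construction}

\noindent{\bf Step 1: from the game to tuples.}
Let $\Xi=(\cA\cup\cB)\times\Z_q^R$. For $x\in\Z_q^R$ and $s\in\Z_q$, let $x+s$ be obtained by adding $s$ to every coordinate. We use two kinds of random $r$-tuples of elements of $\Xi$.

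\begin{itemize}
\item A \emph{linearity tuple} at a game node $v$ is $\big((v,x^1),\dots,(v,x^r)\big)$. Independently for each $i\in[R]$, the sequence $(x^1_i,\dots,x^r_i)$ is uniform among the sequences containing each element of $\Z_q$ exactly twice.

\item For a \emph{consistency tuple} at an edge $e=(u,v)$, fix $I_e\subseteq[R]$ such that $\pi_e$ is injective on $I_e$ and on its complement. Choose $w,y\in\Z_q^R$ independently and uniformly, and put
\[
(x_i,x'_i)=\begin{cases}(y_{\pi_e(i)},\,w_i)&\text{if }i\in I_e,\\ (w_i,\,y_{\pi_e(i)})&\text{otherwise.}\end{cases}
\]
The tuple consists of $(u,x)$, $(u,x')$, and the elements $(u,w+s)$ and $(v,y+s)$ for all $s\ne0$.
\end{itemize}
In both kinds, each individual string is uniform in $\Z_q^R$.

Now choose a uniform edge $e=(u,v)$. Output a consistency tuple at $e$ with probability $\theta$, a linearity tuple at $u$ with probability $\theta$, and a linearity tuple at $v$ with probability $1-2\theta$. Since $R,q,\theta$ are constants, this is the uniform distribution on a list $\cT$ of tuples, with repetitions, that can be written down in polynomial time.

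\medskip
\noindent{\bf Step 2: from tuples to blocks.}
Let $\cO=\cT\times[r]$ be the set of \emph{occurrences}, and let $\xi(o)\in\Xi$ be the element that occurs at $o$. The non-empty fibers of $\xi$ are called \emph{clouds}. For an absolute constant $h$, we can construct in polynomial time permutations $\gamma_1,\dots,\gamma_h$ of $\cO$ that preserve every cloud and satisfy
\begin{equation}\label{eq:exp}
\sum_{o}\big(\varphi(o)-\bar\varphi(o)\big)^2\le\frac1h\sum_{j=1}^h\sum_o\big(\varphi(o)-\varphi(\gamma_jo)\big)^2
\end{equation}
for all $\varphi:\cO\to\R$. Here $\bar\varphi(o)$ is the average of $\varphi$ over the cloud of $o$. Indeed, explicit constant-degree expanders exist on every number of nodes if loops and parallel edges are allowed (see, e.g.,~\cite[Section 2]{Din07}). Adding loops and taking a fixed power gives an $h$-regular one whose non-trivial eigenvalues are at most $h/2$. By K\H{o}nig's theorem its adjacency matrix is a sum of $h$ permutation matrices, and these satisfy~\eqref{eq:exp}.

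Let $P=\cO\times\Z_q$ be the set of \emph{points}, so that $|P|=qr|\cT|$. We form the following list of subsets of $P$, called \emph{blocks}, keeping repetitions:
\begin{itemize}
\item an \emph{orbit} $\{o\}\times\Z_q$ for each $o\in\cO$;
\item a \emph{test block} $\{(o_1,s),\dots,(o_r,s)\}$ for each $s\in\Z_q$ and each tuple of $\cT$, where $o_1,\dots,o_r$ are the occurrences of that tuple;
\item an \emph{equality block} $\{(o,s)\}\cup\{(\gamma_jo,s'):s'\ne s\}$ for each $o\in\cO$, $s\in\Z_q$ and $j\in[h]$.
\end{itemize}
Each point lies in one orbit, one test block and $hq$ equality blocks. Put $K=\sum_\beta\one_\beta\one_\beta\tp$, summing over all blocks, and let $K_0$ be the same sum over the orbits only. Every row of $K$ has sum
\[
\rho=3q+hq^2=O(L^2).
\]
A block meets fewer than $J=2q(hq+2)$ other blocks. So we can greedily assign to each block a \emph{direction} $\dir(\beta)\in[J]$ such that intersecting blocks have different directions.

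\medskip
\noindent{\bf Step 3: from blocks to a graph.}
Let $\ell$ be the largest integer with $\rho(\ell-1)+(q-1)t\le D-1$, and let $W=\Z_\ell^J$. Then $\ell=\Omega(D/L^2)$. Since $\rho\ge2r$ and $q^3\Lambda\le D/L^{15}$, we have
\begin{equation}\label{eq:ell}
\ell r\le D\qquad\text{and}\qquad \ell/t\ge20\,q^3\Lambda .
\end{equation}

\begin{lemma}\label{lem:cayley}
There is a set $\Gamma=-\Gamma\subseteq W$ of $t$ elements, each with at least two non-zero coordinates, such that the adjacency matrix $A_\Gamma$ of its Cayley graph satisfies
$\big\|A_\Gamma-\frac t{|W|}\one\one\tp\big\|\le t/L^4$ in operator norm.
\end{lemma}

\begin{proof}
Take $L^{12}$ independent uniform elements of $W$ and their negatives. With probability $1-O(t^2/\ell)$ these $t$ elements are distinct and are non-zero in their first two coordinates. For a non-trivial character of $W$, the corresponding eigenvalue divided by $t$ is an average of $L^{12}$ independent mean-zero variables in $[-1,1]$. By Hoeffding's inequality, its absolute value exceeds $L^{-4}$ with probability at most $2e^{-L^4/2}$. There are only $|W|=e^{O(L^3)}$ characters.
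\end{proof}

The group $W$ has constant size, so $\Gamma$ can be found by exhaustive search. The graph $H$ has node set $V=P\times W$ and three types of edges.
\begin{enumerate}
\item Join $(z,w)$ and $(z',w')$ if some block $\beta$ contains $z$ and $z'$ (possibly $z=z'$) and $w,w'$ differ in coordinate $\dir(\beta)$ and nowhere else.
\item Join $(z,w)$ and $(z',w')$ if $z\ne z'$ lie in the same orbit and $w-w'\in\Gamma$.
\item Add perfect matchings consisting of new edges until the degree is $D-1$.
\end{enumerate}
The blocks through a point have distinct directions, and the elements of $\Gamma$ have at least two non-zero coordinates. So the first two types form a simple regular graph of degree $\rho(\ell-1)+(q-1)t$, and fewer than $\rho$ matchings are needed. The number $n=|P||W|$ is even and at least $\ell^2\ge2D$. Hence, at each stage, the graph of unused pairs has minimum degree at least $n/2$ and has a perfect matching by Dirac's theorem.

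We output the complement $G$ of $H$, which is $(n-D)$-regular. Let $E_j$ be the $0/1$ matrix on $W$ with $E_j(w,w')=1$ exactly when $w$ and $w'$ agree outside coordinate $j$. Then
\begin{equation}\label{eq:N}
N=\sum_\beta\big(\one_\beta\one_\beta\tp\big)\otimes E_{\dir(\beta)}+(K_0-I)\otimes A_\Gamma+Z,\qquad\|Z\|\le2\rho,
\end{equation}
where $Z$ is the sum of $I-K\otimes I$ and the adjacency matrices of the matchings.

\subsubsection{Proof of Completeness}

Let $\lambda$ satisfy at least a $1-\eta$ fraction of the edges. If $\xi(o)=(v,x)$, give the point $(o,s)$ the color $x_{\lambda(v)}+s\in\Z_q$. Call a block \emph{balanced} if it contains all colors equally often.

Orbits are balanced. So are equality blocks, because $\xi(\gamma_jo)=\xi(o)$, and so are the test blocks of linearity tuples. Consider a consistency tuple at a satisfied edge $(u,v)$, and put $i=\lambda(u)$ and $j=\lambda(v)$. The multisets $\{x_i,x'_i\}$ and $\{w_i,y_j\}$ are equal, so the test blocks of this tuple contain every color twice. Thus at most $\eta q|\cT|$ blocks are unbalanced.

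Let $P_c$ be the set of points of color $c$. Put $S_c=P_c\times W$ and $F_c=\one_{P_c}-\frac1q\one$. Then $|S_c|=n/q$, $\;K_0F_c=0$, and
\[
\sum_c\|F_c\|^2=\Big(1-\frac1q\Big)|P|,\qquad \sum_cF_c\tp KF_c\le\eta q|\cT|\,r^2=\frac{r|P|}D .
\]
By Lemma~\ref{lem:comp}, $b(S_c)=-(F_c\otimes\one)\tp N(F_c\otimes\one)$. Using~\eqref{eq:N} and~\eqref{eq:ell},
\begin{align*}
\sum_cb(S_c)&\ge t|W|\sum_c\|F_c\|^2-\ell|W|\sum_cF_c\tp KF_c-2\rho n\\
&\ge tn\Big(1-\frac1q\Big)-(1+2\rho)\,n .
\end{align*}
Since $\rho/t=O(L^{-10})$, dividing by $2m=dn$ proves completeness.

\subsubsection{Proof of Soundness}

Assume that the game has value at most $\eta$. We analyze the three steps of the construction in order. The first needs a standard tail estimate of Cram\'er type, whose proof we include.

\begin{lemma}\label{lem:tail}
There is an absolute constant $c_0>0$ with the following property. Let $Y=\sum_iY_i$ be a finite sum of independent mean-zero variables with $|Y_i|\le\zeta$ and $\E Y^2=1$. If $T\ge1$ and $\zeta T^3\le c_0$, then $\Pr[Y\ge T]\ge c_0\,e^{-T^2/2}/T$.
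\end{lemma}

\begin{proof}
Put $v_i=\E Y_i^2$ and $\psi=\ln\E e^{TY}$. Consider the tilted measure with density $e^{TY-\psi}$, under which the $Y_i$ remain independent. By Taylor expansion, $\ln\E e^{TY_i}$, the tilted mean of $Y_i$ and the tilted variance of $Y_i$ equal $T^2v_i/2$, $Tv_i$ and $v_i$ respectively, each up to a factor $1+O(\zeta T)$. Hence $\psi=T^2/2+O(\zeta T^3)$, and $Y$ has tilted mean $T+O(\zeta T^2)$ and tilted variance $1+O(\zeta T)$.

For small $c_0$, the Berry--Esseen theorem shows that the event $T\le Y\le T+1/T$ has tilted probability at least $\frac1{10T}-O(\zeta)\ge\frac1{20T}$. Its original probability is therefore at least $e^{\psi-T^2-1}/(20T)$.
\end{proof}

For $f:\Xi\to\R$ and a uniform tuple $(\xi_1,\dots,\xi_r)$ of $\cT$, define
\[
\|f\|_\cT^2=\E\Big[\frac1r\sum_if(\xi_i)^2\Big],\qquad \pen(f)=\E\Big[\Big(\sum_if(\xi_i)\Big)^2\Big].
\]
For $p\in[0,1]$ put $\hat p=\min\{p,1-p\}$.

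\begin{lemma}[Tuples]\label{lem:tuples}
Every $f:\Xi\to[-p,1-p]$ satisfies
\[
\|f\|_\cT^2\le\frac{\hat p^{\,2}}{T^2}+O(\theta)+\Lambda\pen(f).
\]
\end{lemma}

\begin{proof}
Replacing $(f,p)$ by $(-f,1-p)$ if necessary, we may assume $p=\hat p$. Since $|f|\le1$, we may also assume $\pen(f)\le1/\Lambda$. In this proof, norms of functions on $\Z_q^R$ or $\Z_q$ are $L^2$ norms for the uniform probability measure.

For a game node $v$, write $f_v=f(v,\cdot)=\sum_{j\ge0}f_v^{=j}$, where $f_v^{=j}$ is the part spanned by the characters that depend on exactly $j$ coordinates. Put
\[
g_v(x)=f_v^{=1}(x)=\sum_{i\in[R]}g_{v,i}(x_i),\qquad \delta_v=\|f_v-g_v\|^2,
\]
where each $g_{v,i}:\Z_q\to\R$ has mean zero. Note that $\sum_i\|g_{v,i}\|^2\le1$.

\medskip
\noindent\emph{Linearity.}
In a linearity tuple, for $a\ne a'$ and any mean-zero $\varphi:\Z_q\to\R$, we have $\E[\varphi(x_i^{a'})\mid x_i^a]=-\varphi(x_i^a)/(r-1)$. The coordinates are independent, so
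\[
\E\Big(\sum_af_v(x^a)\Big)^2=r\sum_{j\ge0}\Big(1+(r-1)\Big(\frac{-1}{r-1}\Big)^j\Big)\|f_v^{=j}\|^2\ge\delta_v .
\]
The inequality holds because the bracket is $0$ for $j=1$ and at least $8/9$ for every other $j$. Let $\chi_e$ be the expected square of the sum of $f$ over a consistency tuple at $e$. For a uniform edge $e=(u,v)$ we obtain
\begin{equation}\label{eq:small}
\E_e[\delta_u+\delta_v+\chi_e]\le\frac{\pen(f)}\theta\le\frac{L^{21}}D .
\end{equation}

\noindent\emph{Consistency.}
In a consistency tuple, $g_u(x)+g_u(x')=g_u(w)+g_u(y\circ\pi_e)$. Also $\sum_{s\ne0}g_u(w+s)=-g_u(w)$ and $\sum_{s\ne0}g_v(y+s)=-g_v(y)$. So the linear parts sum over the tuple to $g_u(y\circ\pi_e)-g_v(y)$, whose expected square is
\[
\kappa_e=\sum_{j\in[R]}\Big\|g_{v,j}-\sum_{i\in\pi_e^{-1}(j)}g_{u,i}\Big\|^2 .
\]
Each of the $r$ strings is uniform, so the Cauchy--Schwarz inequality gives $\kappa_e\le2\chi_e+2r^2(\delta_u+\delta_v)$. By~\eqref{eq:small}, $\E_e\kappa_e\le8L^{23}/D$.

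\medskip
\noindent\emph{Nodes with a large coefficient.}
Put $\tau=L^{-6}$. Call $v\in\cB$ \emph{influential} if $\|g_{v,j}\|\ge\tau$ for some $j$, and label it with such a $j$. Label each $u\in\cA$ with a uniform element of $\{i:\|g_{u,i}\|\ge\tau/4\}$, a set of size at most $16/\tau^2$. Labels left undefined are arbitrary.

Suppose that $v$ is influential with label $j$, and that $\kappa_e\le\tau^2/4$ for $e=(u,v)$. Then $\|\sum_{i\in\pi_e^{-1}(j)}g_{u,i}\|\ge\tau/2$. This sum has at most two terms, so one of them has norm at least $\tau/4$, and $e$ is satisfied with probability at least $\tau^2/16$. Since the game has value at most $\eta$,
\[
\Pr_e[v\text{ is influential}]\le\frac{16\eta}{\tau^2}+\frac{4\E_e\kappa_e}{\tau^2}=O\Big(\frac{L^{35}}D\Big)=O(\theta).
\]

\noindent\emph{Nodes with small coefficients.}
Call $v\in\cB$ \emph{spread} if it is not influential and $\|g_v\|>(p+\theta)/T$. For such a node, the variables $Y_i=-g_{v,i}(x_i)/\|g_v\|$ are bounded by $\zeta=\sqrt q\,\tau T/\theta$. Since $T^2\le2L$, we have $\zeta T^3\le4L^{-1/2}\le c_0$. By Lemma~\ref{lem:tail}, $g_v(x)\le-p-\theta$ with probability at least $c_0e^{-T^2/2}/T$. But $f_v\ge-p$ everywhere, so
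\[
\delta_v\ge\frac{c_0\theta^2e^{-T^2/2}}T=\frac{c_0L^{25}}{DT}.
\]
By~\eqref{eq:small} and Markov's inequality, $\Pr_e[v\text{ is spread}]=O(T/L^4)=O(\theta)$.

\medskip
Every $v\in\cB$ that is neither influential nor spread has $\|f_v\|^2\le(p+\theta)^2/T^2+\delta_v$, and every node has $\|f_v\|^2\le1$. Therefore
$\|f\|_\cT^2\le2\theta+\E_e\|f_v\|^2\le p^2/T^2+O(\theta)$.
\end{proof}

\begin{lemma}[Blocks]\label{lem:blocks}
Every $F:P\to[-p,1-p]$ satisfies
\[
\|F\|^2\le|P|\Big(\frac{\hat p^{\,2}}{T^2}+O(\theta)\Big)+20\,q^3\Lambda\,F\tp KF,
\]
where $\|\cdot\|$ is the Euclidean norm.
\end{lemma}

\begin{proof}
Recall that $F\tp KF=\sum_\beta F(\beta)^2$. Let $\bar F(o,s)$ be the average of $F(o',s)$ over all $o'$ in the cloud of $o$. The sum of $F$ over the equality block indexed by $(o,s,j)$, minus its sum over the orbit of $\gamma_jo$, equals $F(o,s)-F(\gamma_jo,s)$. Each orbit is used $hq$ times in these differences, so their squares add up to at most $2hq\,F\tp KF$. Applying~\eqref{eq:exp} for each $s$ gives
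\[
\|F-\bar F\|^2\le2q\,F\tp KF .
\]
For $s\in\Z_q$, define $f^s:\Xi\to[-p,1-p]$ by $f^s(\xi(o))=\bar F(o,s)$, with value $0$ on elements that never occur. The test blocks partition $P$ and have size $r$. Hence
\[
|\cT|\sum_s\pen(f^s)=\sum_{\text{test blocks }\beta}\bar F(\beta)^2\le2F\tp KF+2r\|F-\bar F\|^2\le9q^2F\tp KF .
\]
Finally, $\|F\|^2=\|\bar F\|^2+\|F-\bar F\|^2$ and $\|\bar F\|^2=r|\cT|\sum_s\|f^s\|_\cT^2$. Apply Lemma~\ref{lem:tuples} to each $f^s$. The resulting coefficient of $F\tp KF$ is at most $9q^2r\Lambda+2q\le20q^3\Lambda$.
\end{proof}

\begin{lemma}[Clusters]\label{lem:clusters}
If $S\subseteq V$ and $|S|=pn$, then $b(S)\le tn\big(\hat p^{\,2}/T^2+O(\theta)\big)$.
\end{lemma}

\begin{proof}
Put $y=\one_S-p\one$, so that $b(S)=-y\tp Ny$ and $\|y\|^2\le n$. Let $F(z)$ be the average of $y$ over $\{z\}\times W$. The matrix $E_j/\ell$ is an orthogonal projection whose range contains $\one$, so $E_j\succeq\frac\ell{|W|}\one\one\tp$. Thus the first term of~\eqref{eq:N} contributes at least $\ell|W|F\tp KF$ to $y\tp Ny$.

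By Lemma~\ref{lem:cayley}, and since $K_0\succeq0$ and $\|K_0-I\|\le q$, the second term contributes at least $-t|W|\|F\|^2-qtn/L^4$. Consequently
\[
b(S)\le t|W|\Big(\|F\|^2-\frac\ell tF\tp KF\Big)+\frac{qtn}{L^4}+2\rho n .
\]
The last two terms are $O(\theta tn)$. Now use~\eqref{eq:ell} and Lemma~\ref{lem:blocks}.
\end{proof}

Consider a clustering with at most $L$ clusters, of sizes $p_1n,p_2n,\dots$. We have $\sum_i\hat p_i^{\,2}\le\frac12\sum_ip_i=\frac12$. So Lemma~\ref{lem:clusters} gives
\[
\opt_L\le\frac td\Big(\frac1{2T^2}+O(L\theta)\Big)=\frac td\cdot\frac{1+O(1/L)}{2T^2}.
\]
By Lemma~\ref{lem:few}, $\opt\le\opt_L/(1-1/L)$. This proves soundness and completes the proof of Theorem~\ref{thm:hard}.\qed

\subsection{No Finite Ratio for Almost Regular Graphs}

\begin{theorem}\label{thm:zero}
Deciding whether $\opt>0$ is $\NP$-complete for simple graphs in which every degree is $n-4$ or $n-3$. Hence, for every $2\le k\le\infty$, it is $\NP$-hard to approximate $k$-clustering on these graphs within any finite factor, even one that depends on $n$.
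\end{theorem}

\begin{proof}
Membership in $\NP$ is clear, and the second claim follows from the first by Lemma~\ref{lem:few}. As in~\cite{DD13}, we start from the independent set problem on $3$-regular graphs, which is $\NP$-hard (see, e.g.,~\cite{CC06}).

Let $H_0$ be $3$-regular with $\nu$ nodes and independence number $\alpha$. The question is whether $\alpha\ge a$ for a given integer $a\le\nu$. Since $\alpha\ge\nu/4$ always holds, we may assume $a>\nu/4$. As $\nu$ is even, the integer $t=16a-4\nu-8$ is then non-negative. Let $H_1$ be the disjoint union of $H_0$ and $t$ triangles, and put $\nu_1=\nu+3t$. Let $H$ be the disjoint union of $H_1$ and $4\nu_1^2$ copies of $K_4$, and let $G$ be its complement.

For $S\subseteq V$, the function $\Phi=\Phi_{\one_S}$ is a sum over the components of $H$. A clique with $j$ nodes, $i$ of which are in $S$, contributes $-(i-jc)^2$ to $\Phi(c)$. If $S_0=S\cap V(H_0)$ spans $e(S_0)$ edges of $H_0$, then $H_0$ contributes
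\begin{equation}\label{eq:H0}
(8c-1)|S_0|-2e(S_0)-4c^2\nu .
\end{equation}

\noindent{\bf Completeness ($\alpha\ge a$).}
Let $S$ consist of $a$ independent nodes of $H_0$ and one node from each added clique. Then $\Phi(c^*)\ge\Phi(\frac14)=a-\frac\nu4-\frac t{16}=\frac12$. Put $y=\one_S-c^*\one$, whose entries lie in $[-1,1]$. The rows of $N$ have sum $3$ on the added triangles and sum $4$ elsewhere, so $\one\tp Ny=0$ gives $|\one\tp y|\le3t/4\le\nu_1/4$. Also $\frac s{2m}\le\frac4{n-4}\le\frac1{4\nu_1^2}$. By Lemma~\ref{lem:comp}, $b(S)\ge\frac12-\frac1{64}$. Hence $\opt>0$ by~\eqref{eq:two}.

\medskip
\noindent{\bf Soundness ($\alpha\le a-1$).}
We show that $b(S)\le0$ for every $S$. Replacing $S$ by its complement if necessary, assume $0\le c^*\le\frac12$. By Lemma~\ref{lem:comp} it suffices to show $\Phi(c^*)\le0$. If $S$ is disjoint from $H_1$, no component makes a positive contribution, and we are done.

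Otherwise, let $\varphi(c)$ be the contribution of $H_1$, and note that $\varphi(0)\le-1$. Deleting one endpoint of each edge inside $S_0$ shows that $|S_0|-e(S_0)\le\alpha$. So~\eqref{eq:H0} gives
\[
\varphi(\tfrac14)\le\alpha-\frac\nu4-\frac t{16}=\alpha-a+\frac12\le-\frac12 .
\]
The number of edges of $H_0$ leaving $S_0$ is $\mu=3|S_0|-2e(S_0)$. Adding the deletion bounds for $S_0$ and $V(H_0)\setminus S_0$ gives $\nu-(\frac{3\nu}2-\mu)\le2\alpha$. Thus $\mu\le2\alpha+\frac\nu2\le4\alpha$, and
\[
\varphi(\tfrac12)\le\mu-\nu-\frac t4\le4\Big(\alpha-\frac\nu4-\frac t{16}\Big)\le-2 .
\]
Let $\eps$ be the distance from $c^*$ to $\{0,\frac14,\frac12\}$. Each added $K_4$ contributes at most $-16\eps^2$ to $\Phi(c^*)$, and $|\varphi'|\le8\nu_1$ on $[0,1]$. Therefore
\[
\Phi(c^*)\le-\frac12+8\nu_1\eps-64\nu_1^2\eps^2\le-\frac14.\qedhere
\]
\end{proof}

\section{Logarithmic Approximation for Regular Graphs of Every Degree}

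\begin{theorem}\label{thm:alg}
There is a randomized polynomial-time algorithm with the following guarantee. Let $G$ be any simple $d$-regular graph with $1\le d\le n-1$, and put $\Delta=\max\{3,\min\{d,n-d\}\}$. With probability at least $1-2^{-n}$, the algorithm returns a clustering $\cS$ with at most two clusters such that, for all $k\in\{2,3,\dots,\infty\}$,
\[
\opt_k\le\left(1-\frac1k\right)\big(4\ln\Delta+4\ln\ln\Delta+O(1)\big)\,\M(\cS).
\]
\end{theorem}

Put $D=n-d$, which need not be constant in this section. We define a relaxation, prove a lower bound on its value, and then round it.

\subsection{A Relaxation Without Large Twin Classes}

Call two nodes \emph{twins} if their rows in $N$ are equal. For a twin class $C$, let $N[C]$ be the support of the common row. It contains $C$ and has $D$ elements. Call $C$ \emph{large} if $|C|>3D/4$.

If $u\in N[C]$, then by symmetry the support of row $u$ contains $C$. That support cannot contain two large classes. Hence the sets $N[C]$, for $C$ large, are pairwise disjoint. Define
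\[
U=V\setminus\bigcup_{C\text{ large}}C,\qquad U_0=V\setminus\bigcup_{C\text{ large}}N[C],\qquad Q=N-\sum_{C\text{ large}}\one_{N[C]}\one_{N[C]}\tp .
\]
The symmetric matrix $Q$ vanishes outside $U\times U$. Its rows indexed by $U_0$ are those of $N$. Every other row has sum zero and diagonal entry zero. In particular $Q\one=D\one_{U_0}$. Put
\[
B'=\frac D{|U_0|}\one_{U_0}\one_{U_0}\tp-Q,
\]
and for $z\in\R^V$ let $\bar z$ be the average of $z$ over $U_0$. If $U_0=\emptyset$, put $B'=-Q$ and $\bar z=0$. Expanding gives, for all $z$ and $c$,
\begin{align}
\Psi_z(c):=-(z-c\one)\tp Q(z-c\one)&=z\tp B'z-D|U_0|(c-\bar z)^2,\label{eq:psi}\\
\Phi_z(c)&=\Psi_z(c)-\sum_{C\text{ large}}\big(z(N[C])-cD\big)^2.\label{eq:phi}
\end{align}
By Lemma~\ref{lem:comp}, $z\tp Bz=\max_c\Phi_z(c)$. It follows that $-N\preceq B\preceq B'$. Our relaxation is
\[
\sigma=\max\big\{\langle B',X\rangle: X\succeq0,\ X_{u,u}\le1\text{ for all }u\big\}.
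\]

\begin{lemma}\label{lem:relax}
For $2\le k\le\infty$ we have $\opt_k\le\left(1-\frac1k\right)\frac\sigma{2m}$. Moreover, $\sum_{u,v}|B'_{u,v}|\le3\Delta|U|$.
\end{lemma}

\begin{proof}
Let $\cS$ have at most $k$ clusters, and put $Y=\sum_{S\in\cS}\one_S\one_S\tp$. The matrix $X=(Y-\frac1k\one\one\tp)/(1-\frac1k)$ has unit diagonal and is positive semidefinite by the Cauchy--Schwarz inequality. Since $B\one=0$ and $B\preceq B'$, we get $2m\,\M(\cS)=(1-\frac1k)\langle B,X\rangle\le(1-\frac1k)\sigma$.

If there is no large class, then $U=V$ and $B'=B$. In this case the absolute values of the entries sum to $2dD\le2\Delta n$. If there is a large class $C$, then any node outside $N[C]$ is adjacent in $G$ to all of $C$. So $d>3D/4$, and thus $D\le4\Delta/3$. Each of the at most $|U|$ non-zero rows of $B'$ has absolute sum at most $2D\le3\Delta$.
\end{proof}

\subsection{A Lower Bound for the Relaxation}

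\begin{lemma}\label{lem:lower}
$|U|\le25\sigma$.
\end{lemma}

\begin{proof}
Suppose that $z_1,z_2,\dots\in\{0,\pm1\}^V$ have disjoint supports. Then $\sum_iz_iz_i\tp$ is feasible, so
\begin{equation}\label{eq:pack}
\sigma\ge-\sum_iz_i\tp Nz_i .
\end{equation}
We apply this twice. Adjacency in this proof refers to $H$.

First take a maximal family of disjoint induced paths on three nodes, and let $Y$ be the set of their nodes. For such a path $u,v,w$ with middle node $v$, the vector $z=e_u-e_v+e_w$ has $z\tp Nz=-1$. Hence $|Y|\le3\sigma$. By maximality, every component of $H-Y$ is a clique.

Next take a maximal family of disjoint pairs such that the two nodes of each pair lie in the same component of $H-Y$ and are not twins. The two rows of such a pair agree outside $Y$. So we can order the pair as $(u,v)$ and assign it to a node $w\in Y$ that is adjacent to $u$ but not to $v$. If $w$ receives $j\ge1$ pairs, put
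\[
z_w=e_w-\sum_{(u,v)\text{ assigned to }w}(e_u-e_v).
\]
The entries of $z_w$ sum to zero on each clique of $H-Y$. Therefore $z_w\tp Nz_w=1-2j\le-j$. By~\eqref{eq:pack} there are at most $\sigma$ pairs.

Let $Y'$ consist of $Y$ and the nodes of all these pairs, so $|Y'|\le5\sigma$. Take $u\in U\setminus Y'$. By maximality, every $v\notin Y'$ with $N_{u,v}=1$ belongs to the twin class of $u$. This class is not large, so row $u$ of $N$ has at least $D/4$ ones in the columns of $Y'$. Each column contains $D$ ones. Thus $|U\setminus Y'|\le4|Y'|$, and $|U|\le5|Y'|\le25\sigma$.
\end{proof}

\subsection{Rounding}

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
If $U=\emptyset$, then $\sigma=0$ and the clustering with one cluster is optimal. Assume $U\ne\emptyset$. By~\eqref{eq:two} and Lemma~\ref{lem:relax}, it suffices to find $x\in\{\pm1\}^V$ with
\begin{equation}\label{eq:goal}
x\tp Bx\ge\frac\sigma{2\ln\Delta+2\ln\ln\Delta+O(1)} .
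\end{equation}
Let $D_1$ be a sufficiently large absolute constant.

\medskip
\noindent{\bf Case I: $D<D_1$.}
Let $V'$ be the union of the components of $H$ that are not cliques. A component that is a clique is a large twin class, so $U\subseteq V'$. By Brooks' theorem, a component in $V'$ is either $(D-1)$-colorable, or $D=3$ and it is an odd cycle of length at least $5$. The coloring can be found in polynomial time~\cite{Lov75}. In both cases we obtain an independent set containing at least a $1/(D-\frac12)$ fraction of the component.

Let $S$ consist of these sets and one node from each clique component. Then $S$ is independent in $H$, and
\begin{equation}\label{eq:brooks}
b(S)\ge\Phi_{\one_S}(1/D)=|S|-\frac nD\ge\frac{|V'|}{2D^2}\ge\frac{|U|}{2D^2}.
\end{equation}
Lemma~\ref{lem:relax} gives $\sigma\le3\Delta|U|$. Both $D$ and $\Delta$ are bounded, so~\eqref{eq:goal} holds for $x=2\cdot\one_S-\one$.

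\medskip
\noindent{\bf Case II: $D\ge D_1$.}
Put $\lambda=\max\{\Delta,D_1\}\le D$, and now let $L=\ln\lambda$ and $T=\sqrt{2\ln(\lambda L)}$. Since $\sigma\ge1/25$, we can compute in polynomial time a feasible $X$ with $\langle B',X\rangle\ge(1-1/L)\sigma$.

\medskip
\noindent\emph{Step 1: a fractional solution.}
Sample a centered Gaussian vector $g$ with covariance $X$. Let $z_u$ be $g_u/T$ truncated to $[-1,1]$, and put $h_u=g_u-Tz_u$. Gaussian integration by parts gives $\E[g_uh_v]=X_{u,v}\Pr[|g_v|>T]$, which is at most $e^{-T^2/2}$ in absolute value. Also $\E h_u^2\le\E[g_uh_u]\le e^{-T^2/2}$. Hence
\[
\big|T^2\,\E[z_uz_v]-X_{u,v}\big|\le3e^{-T^2/2}=\frac3{\lambda L}\qquad\text{for all }u,v.
\]
Lemmas~\ref{lem:relax} and~\ref{lem:lower} give $\sum_{u,v}|B'_{u,v}|\le75\lambda\sigma$, and therefore
\begin{equation}\label{eq:frac}
\E[z\tp B'z]\ge\big(1-O(1/L)\big)\frac\sigma{T^2}.
\end{equation}
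If $|\bar z|>\frac14$, replace $z$ by $0$. By convexity $\E\bar z^4\le3/T^4$, so this happens with probability $O(T^{-4})$. Since $z\tp B'z\le\sigma$ always holds, \eqref{eq:frac} remains true.

Choose $c$ with $|c-\bar z|\le1/D$ such that $cD$ is an integer of the same parity as $D$. Then $|c|\le\frac12$, and~\eqref{eq:psi} gives $\Psi_z(c)\ge z\tp B'z-|U|/D$. We keep this $c$ fixed.

\medskip
\noindent\emph{Step 2: the first candidate.}
Start from $x=z$ and regard $\Psi_x(c)$ as a function of $x\in[-1,1]^V$. It is affine in $x_u$ for each $u\notin U_0$, because $Q_{u,u}=0$. So these coordinates can be moved to $\pm1$, one at a time, without loss.

If $u,v\in U_0$ are adjacent in $H$, then $(e_u-e_v)\tp Q(e_u-e_v)=0$, so the function is affine along $e_u-e_v$. While there is such a pair with $|x_u|,|x_v|<1$, move along this line without loss until one of the two coordinates reaches $\pm1$. After at most $n$ moves, the set $F=\{u:|x_u|<1\}\subseteq U_0$ is independent in $H$.

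Rounding the coordinates in $F$ independently to $\pm1$, preserving their means, loses at most $\sum_{u\in F}Q_{u,u}=|F|$ in expectation. The method of conditional expectations finds a rounding that loses at most $|F|$.

Finally, reset the signs on each large class $C$ so that $x(N[C])=cD$. This is possible because the required value $x(C)=cD-x(N[C]\setminus C)$ has the parity of $|C|$ and has absolute value at most $D/2+D/4<|C|$. The reset does not change $\Psi_x(c)$. By Lemma~\ref{lem:comp} and~\eqref{eq:phi},
\begin{equation}\label{eq:first}
x\tp Bx\ge\Phi_x(c)=\Psi_x(c)\ge z\tp B'z-\frac{|U|}D-|F| .
\end{equation}

\noindent\emph{Step 3: the second candidate.}
If the loss $|F|$ is large, then $F$ itself gives a good cluster. Put $j=\lceil L\rceil\le3D/4$, and let $S$ consist of $F$ and $j$ nodes from each large class. Each set $N[C]$, for $C$ large, contains exactly $j$ nodes of $S$. Since $F\subseteq U_0$ is independent in $H$, \eqref{eq:phi} gives
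\begin{equation}\label{eq:second}
b(S)\ge\Phi_{\one_S}(j/D)=\Psi_{\one_S}(j/D)=(2j-1)|F|-\frac{j^2|U_0|}D .
\end{equation}

Keep the best of the sign vectors $x$, $\,2\cdot\one_S-\one$ and $\one$, and let $\val\ge0$ be its value under the quadratic form $B$. By~\eqref{eq:two} and~\eqref{eq:second}, $|F|\le\val/j+j|U|/D$. Substituting into~\eqref{eq:first} and using Lemma~\ref{lem:lower},
\[
\Big(1+\frac1j\Big)\val\ge z\tp B'z-\frac{(j+1)|U|}D\ge z\tp B'z-\frac{25(j+1)}\lambda\,\sigma .
\]
Since $\lambda=e^L$, \eqref{eq:frac} now gives $\E[\val]\ge(1-O(1/L))\,\sigma/T^2$.

We always have $0\le\val\le\sigma$. So one trial achieves $\val\ge(1-1/L)\E[\val]$ with probability $\Omega(L^{-2})$, and the best of $O(nL^2)$ trials achieves it with probability at least $1-2^{-n}$. Finally,
\[
T^2\big(1+O(1/L)\big)=2\ln\Delta+2\ln\ln\Delta+O(1),
\]
which proves~\eqref{eq:goal}.
\end{proof}

\section{Other Results}

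Theorems~\ref{thm:hard} and~\ref{thm:alg} together give the threshold.

\begin{corollary}
Assume $\NP\not\subseteq\mathsf{BPP}$. For large fixed $D$ and $2\le k\le\infty$, the best ratio achievable in randomized polynomial time for $k$-clustering on simple $(n-D)$-regular graphs is
\[
4\left(1-\frac1k\right)\ln D\pm O(\ln\ln D).
\]
\end{corollary}

In particular, the threshold is asymptotically $2\ln D$ for two clusters and $4\ln D$ for an unrestricted number. An algorithm that never outputs more than two clusters attains both.

The analysis of the algorithm also shows that Theorem~\ref{thm:zero} needs two distinct degrees, unless $\mathsf P=\NP$.

\begin{proposition}
A regular simple graph has $\opt=0$ if and only if it is complete multipartite. Hence $\opt>0$ can be decided in polynomial time for regular graphs.
\end{proposition}

\begin{proof}
If $G$ is complete multipartite, then $U=\emptyset$ and $\opt=0$ by Lemma~\ref{lem:relax}. (This direction is known without regularity~\cite{Bol13}.) Otherwise some component of $H$ is not a clique, so $V'\ne\emptyset$. The derivation of~\eqref{eq:brooks} is valid for every $D$, and it gives a set $S$ with $b(S)>0$.
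\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AS04} A.~Ageev and M.~Sviridenko. Pipage rounding: a new method of constructing algorithms with proven performance guarantee. \emph{J. Comb. Optim.} 8, 2004.

\bibitem{AMMN06} N.~Alon, K.~Makarychev, Y.~Makarychev and A.~Naor. Quadratic forms on graphs. \emph{Invent. Math.} 163, 2006.

\bibitem{AR94} N.~Alon and Y.~Roichman. Random Cayley graphs and expanders. \emph{Random Structures Algorithms} 5, 1994.

\bibitem{ABHKS05} S.~Arora, E.~Berger, E.~Hazan, G.~Kindler and M.~Safra. On non-approximability for quadratic programs. \emph{FOCS}, 2005.

\bibitem{Bol13} M.~Bolla, B.~Bullins, S.~Chaturapruek, S.~Chen and K.~Friedl. When the largest eigenvalue of the modularity and normalized modularity matrix is zero. arXiv:1305.2147.

\bibitem{Bra08} U.~Brandes, D.~Delling, M.~Gaertler, R.~G\"orke, M.~Hoefer, Z.~Nikoloski and D.~Wagner. On modularity clustering. \emph{IEEE Trans. Knowl. Data Eng.} 20, 2008.

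\bibitem{Buh26} R.-D.~Buhai, S.~Ghoshal, N.~Huang, P.~Kothari, E.~Lee, K.~Makarychev and Y.~Makarychev. Optimal algorithms and hardness for Max-Cut in bounded degree graphs. arXiv:2610.27216.

\bibitem{CW04} M.~Charikar and A.~Wirth. Maximizing quadratic programs: extending Grothendieck's inequality. \emph{FOCS}, 2004.

\bibitem{CC06} M.~Chleb\'{\i}k and J.~Chleb\'{\i}kov\'a. Complexity of approximating bounded variants of optimization problems. \emph{Theoret. Comput. Sci.} 354, 2006.

\bibitem{DD13} B.~DasGupta and D.~Desai. On the complexity of Newman's community finding approach for biological and social networks. \emph{J. Comput. Syst. Sci.} 79, 2013. arXiv:1102.0969.

\bibitem{DLT15} T.~N.~Dinh, X.~Li and M.~T.~Thai. Network clustering via maximizing modularity: approximation algorithms and theoretical limits. \emph{ICDM}, 2015. arXiv:1602.01016.

\bibitem{Din07} I.~Dinur. The PCP theorem by gap amplification. \emph{J. ACM} 54, 2007.

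\bibitem{DKKMS18} I.~Dinur, S.~Khot, G.~Kindler, D.~Minzer and M.~Safra. Towards a proof of the 2-to-1 games conjecture? \emph{STOC}, 2018.

\bibitem{GM26} D.~Garc\'{\i}a-Soriano and A.~Miyauchi. Hermite brings a laptop: analyzing Frieze--Jerrum rounding yields improved approximations for clustering problems. arXiv:2609.35453.

\bibitem{KMM16} Y.~Kawase, T.~Matsui and A.~Miyauchi. Additive approximation algorithms for modularity maximization. arXiv:1601.03316.

\bibitem{KMS17} S.~Khot, D.~Minzer and M.~Safra. On independent sets, 2-to-2 games, and Grassmann graphs. \emph{STOC}, 2017.

\bibitem{KMS23} S.~Khot, D.~Minzer and M.~Safra. Pseudorandom sets in Grassmann graph have near-perfect expansion. \emph{Ann. of Math.} 198, 2023.

\bibitem{KO09} S.~Khot and R.~O'Donnell. SDP gaps and UGC-hardness for Max-Cut-Gain. \emph{Theory Comput.} 5, 2009.

\bibitem{Lov75} L.~Lov\'asz. Three short proofs in graph theory. \emph{J. Combin. Theory Ser. B} 19, 1975.

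\bibitem{MS23} C.~McDiarmid and F.~Skerman. On graphs with modularity zero or near-zero. arXiv:2311.06875.

\bibitem{MS65} T.~S.~Motzkin and E.~G.~Straus. Maxima for graphs and a new proof of a theorem of Tur\'an. \emph{Canad. J. Math.} 17, 1965.

\bibitem{NG04} M.~E.~J.~Newman and M.~Girvan. Finding and evaluating community structure in networks. \emph{Phys. Rev. E} 69, 2004.

\bibitem{PY91} C.~Papadimitriou and M.~Yannakakis. Optimization, approximation, and complexity classes. \emph{J. Comput. Syst. Sci.} 43, 1991.

\bibitem{Tre01} L.~Trevisan. Non-approximability results for optimization problems on bounded degree instances. \emph{STOC}, 2001.

\bibitem{WY26} J.~Wu and F.~Yang. Quantitative bounds for graph Grothendieck constants. arXiv:2612.07169.

\end{thebibliography}

\end{document}
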